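\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\CC}{\mathcal C}

\title{Observability on two lattices for the heat equation:\\
the optimal order of the cost and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d\ge2$. We prove that the union of an arbitrary lattice and almost every
second lattice observes all $L^2$ solutions of the heat equation in $\R^d$ up to
an error $\eps$, for every $\eps>0$ and in every positive time. The cost is at most
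$\exp\big(C(\ln\frac1\eps)^{d-1}\big)$ as $\eps\to0$. This order cannot be
improved on any set with a bounded number of points per unit cube. As
applications, we obtain approximate null controllability with a cost of optimal
order, and stabilization at any rate, by impulses on the two lattices.
\end{abstract}

\section{Introduction}

We study the recovery, from point values, of solutions of the heat equation in
$\R^d$, $d\ge2$:
\begin{equation}\label{heat}
\partial_tu=\Delta u\quad\text{in }(0,\infty)\times\R^d,\qquad
u(0,\cdot)=u_0\in L^2(\R^d).
\end{equation}
Solutions may be complex-valued, and $\|\cdot\|$ is the norm of $L^2(\R^d)$.

When the observation is the $L^2$ norm on a measurable set, \eqref{heat} is
observable exactly from the thick sets \cite{EV,WWZZ}. For point values, G.~Wang,
M.~Wang and Y.~Zhang \cite{WWZ} obtained an inequality with an error term. In the
form recalled in \cite{WZZ}, it reads
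\begin{equation}\label{old}
\|u(T)\|^2\le 2N^{-d}\sum_{\lambda\in\Z^d/N}|u(T,\lambda)|^2+\eps\|u_0\|^2
\qquad\text{if } N^2\ge \frac1T\ln\frac{C(d)}\eps .
\end{equation}
M.~Wang, C.~Zhang and L.~Zhang \cite{WZZ} showed that the last term is needed in
general, and that it can be dropped, with another constant, for data of one sign.
For general data, \eqref{old} pays for a smaller error with a finer lattice. One
fixed lattice cannot reach small errors even if it is observed at all times; see
Remark \ref{rem-one}.

We keep the sensors fixed. A set $\Lambda\subset\R^d$ is \emph{relatively
separated} if $\sup_x\#(\Lambda\cap(x+[0,1)^d))<\infty$. Its \emph{lower density} is
\[
D^-(\Lambda)=\liminf_{R\to\infty}\ \inf_{x\in\R^d}R^{-d}\,
\#\big(\Lambda\cap(x+[0,R)^d)\big).
\]
Let $\CC_\Lambda(\eps,T)$ be the least constant $\CC$ such that all solutions of
\eqref{heat} satisfy
\begin{equation}\label{cost}
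\|u(T)\|^2\le \CC\sup_{0<t\le T}\sum_{\lambda\in\Lambda}|u(t,\lambda)|^2
+\eps\|u_0\|^2 ,
\end{equation}
with $\CC_\Lambda(\eps,T)=\infty$ if there is none. The results above lead to two
questions.
\begin{description}
\item[(1)] Is there a relatively separated set for which $\CC_\Lambda(\eps,T)$ is
finite for all $\eps>0$ and $T>0$?
\item[(2)] How slowly can $\CC_\Lambda(\eps,T)$ grow as $\eps\to0$?
\end{description}

We show that two lattices are enough in every dimension, and that they achieve the
best possible order of growth. Put
\[
\underline\gamma(\Lambda,T)=\liminf_{\eps\to0}
\frac{\ln\CC_\Lambda(\eps,T)}{(\ln\frac1\eps)^{d-1}},\qquad
\overline\gamma(\Lambda,T)=\limsup_{\eps\to0}
\frac{\ln\CC_\Lambda(\eps,T)}{(\ln\frac1\eps)^{d-1}}.
\]
A lattice is a set $G\Z^d$ with $G\in GL_d(\R)$, and its density is
$|\det G|^{-1}$. ``Almost every lattice'' refers to Lebesgue measure on the
matrices $G$. The positive constants $C(d)$ and $c(d)$ depend only on $d$.

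\begin{theorem}\label{thm-up}
Let $d\ge2$ and let $\Gamma$ be any lattice. For almost every lattice $\Gamma'$,
the following holds for all $T>0$, where $\Lambda=\Gamma\cup\Gamma'$ and $\rho$ is
the smaller of the two densities.
\begin{description}
\item[(i)] There is $\eps_0=\eps_0(\Gamma,\Gamma',T)>0$ such that, if
$0<\eps<\eps_0$ and $M$ is an integer with
\begin{equation}\label{M}
M\ge C(d)\Big(\ln\frac1\eps+\frac1{\rho^2T^d}\Big(\ln\frac1\eps\Big)^{d-1}\Big),
\end{equation}
then every solution of \eqref{heat} satisfies
\begin{equation}\label{main}
\|u(T)\|^2\le e^{5M}\sum_{j=0}^M\sum_{\lambda\in\Lambda}
\Big|u\Big(\frac T2+\frac{jT}{2M},\lambda\Big)\Big|^2+\eps\|u_0\|^2 .
\end{equation}
\item[(ii)] $\CC_\Lambda(\eps,T)$ is finite for every $\eps>0$, and
\[
\overline\gamma(\Lambda,T)\le\frac{C(d)}{\rho^2T^d}\quad\text{if }d\ge3,\qquad
\overline\gamma(\Lambda,T)\le\frac{C(2)}{\rho^2T^2}\,e^{-c(2)\rho T}
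\quad\text{if }d=2.
\]
\end{description}
\end{theorem}

One may take $\Gamma=\Z^d$ and $\Gamma'$ arbitrarily sparse; Remark
\ref{rem-explicit} gives explicit examples. No condition is placed on the sign or
the spectrum of $u_0$. Unlike \eqref{old}, the inequality \eqref{main} refines only
the time mesh as $\eps\to0$.

The matching lower bound requires no lattice structure.

\begin{theorem}\label{thm-low}
Let $d\ge2$ and $\rho>0$, and let $\Lambda$ be relatively separated with
$D^-(\Lambda)\le\rho$. Then for every $T>0$,
\[
\underline\gamma(\Lambda,T)\ge\frac{c(d)}{\rho^2T^d}\quad\text{if }d\ge3,\qquad
\underline\gamma(\Lambda,T)\ge\frac{c(2)}{\rho^2T^2}\,e^{-2\pi\rho T}
\quad\text{if }d=2.
\]
\end{theorem}

Thus $\ln\CC_\Lambda(\eps,T)$ has the exact order $(\ln\frac1\eps)^{d-1}$ for the
sets of Theorem \ref{thm-up}. If the two lattices have comparable densities, the
two bounds also have the same form in $\rho$ and $T$. We do not determine the best
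numerical constants. For the usual time-integrated inequalities, the theorems
single out the plane.

\begin{corollary}\label{cor}
Let $d\ge2$ and $T>0$. For $0<\theta\le1$, consider the inequality
\begin{equation}\label{holder}
\|u(T)\|^2\le C\Big(\int_0^T\sum_{\lambda\in\Lambda}|u(t,\lambda)|^2\dd t\Big)^{\theta}
\|u_0\|^{2(1-\theta)}\quad\text{for all solutions of \eqref{heat}}.
\end{equation}
If $d=2$, it holds with some $\theta\in(0,1)$ on the sets of Theorem \ref{thm-up},
and it fails with $\theta=1$ on every relatively separated set. If $d\ge3$, it fails
for every $\theta\in(0,1]$ on every relatively separated set.
\end{corollary}

Apart from \cite{WWZ,WZZ}, the closest earlier work is on dynamical sampling. Lu
and Vetterli \cite{LV} proposed trading spatial samples of a diffusion for temporal
ones. The reduction to Vandermonde systems by Poisson summation, the ``blind
spots'' of a single lattice, and their removal by additional sensors appear in
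\cite{LV,ADK,AGH}. Irregular sets are studied in \cite{UZ,Z}. These papers concern
bandlimited or similarly restricted signals. Here the solutions contain all
frequencies, and the need to suppress the high ones produces the exponent $d-1$.

On bounded domains, one well-chosen point observes the heat equation on an interval
\cite{Do}. In higher dimensions certain infinite null sets are observable
\cite{BM,GLMO}, but finite sets are not, because of an obstruction of M\"untz type;
see \cite[Theorem 2.79]{Co} and \cite[Proposition 3.3]{GLMO}. Lemma \ref{lem-plane}
below is a quantitative form of this obstruction in infinite volume.

For Theorem \ref{thm-up}, we show that each lattice determines the sums of
$\widehat u$ over groups of aliased frequencies of nearly equal length. For almost
every second lattice the two families of groups form a forest, so the sums
determine the individual terms. This last step resembles the peeling of aliasing
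graphs in sparse Fourier algorithms \cite{PR}. For Theorem \ref{thm-low}, we
construct compactly supported data of low frequency whose solutions vanish for all
time on a given finite set. They are analogues for spherical means of Logan's
functions with vanishing projections \cite{Lo}. See \cite{AQ} for qualitative
results on vanishing spherical means, and \cite{Ma} for the same exponent
$1/(d-1)$ in approximation by radial functions.

Section 2 contains the proofs of the two theorems and the corollary. Section 3
applies them to impulse controls.

\section{Proofs of main results}

We use the unitary Fourier transform. Constants denoted by $C$ may depend on $d$
and on the observation set. The dual of $\Gamma=G\Z^d$ is $L=2\pi G^{-\top}\Z^d$,
and $L'$ is the dual of $\Gamma'$. If $\Gamma$ has density $\rho_\Gamma$, then
Parseval's identity on $\R^d/L$ gives, for $f\in H^d(\R^d)$,
\begin{equation}\label{poisson}
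\sum_{\lambda\in\Gamma}|f(\lambda)|^2=\rho_\Gamma\int_{\R^d/L}
\Big|\sum_{\eta\in L}\widehat f(\xi+\eta)\Big|^2\dd\xi .
\end{equation}

\begin{remark}\label{rem-one}
Let $0\ne\eta\in L$ and $\widehat{u_0}(\xi)=\phi(\xi-\eta/2)-\phi(\xi+\eta/2)$,
where $\phi\neq0$ is supported in $\{|\xi|\le\delta\}$. This is a variant of the
example in \cite{WZZ}. For $|\xi|\le\delta$ and $t\le T$ we have
$e^{-t|\xi+\eta/2|^2}-e^{-t|\xi-\eta/2|^2}=O(\delta)$. By \eqref{poisson}, the
supremum in \eqref{cost} with $\Lambda=\Gamma$ is $O(\delta^2)\|u_0\|^2$. On the
other hand, $\|u(T)\|^2/\|u_0\|^2\to e^{-T|\eta|^2/2}$ as $\delta\to0$. Hence
$\CC_\Gamma(\eps,T)=\infty$ for $\eps<e^{-T|\eta|^2/2}$.
\end{remark}

We begin with the arithmetic condition under which Theorem \ref{thm-up} holds.

\begin{definition}\label{def}
The pair $(\Gamma,\Gamma')$ is \emph{non-resonant} if there is $a>0$ such that the
following is true for all sufficiently large integers $r$. Let $p\le d+1$. Let
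$\eta_i\ne\eta_i'$ in $L$ $(1\le i\le p)$ and pairwise distinct
$\zeta_1,\dots,\zeta_p\in L'$ all have length at most $r$. If some $x\in\R^d$
satisfies
\begin{equation}\label{res}
\big||x+\zeta_i+\eta_i|^2-|x+\zeta_i+\eta_i'|^2\big|\le r^{-a},\qquad 1\le i\le p,
\end{equation}
then the vectors $\eta_i-\eta_i'$ are linearly independent.
\end{definition}

\begin{lemma}\label{lem-ae}
For every lattice $\Gamma$ and almost every lattice $\Gamma'$, the pair
$(\Gamma,\Gamma')$ is non-resonant.
\end{lemma}

\begin{proof}
Write $L'=H\Z^d$. The map $G\mapsto2\pi G^{-\top}$ is a diffeomorphism of
$GL_d(\R)$, so it suffices to treat almost every $H$ in a compact set
$\mathcal K\subset GL_d(\R)$.

Suppose that \eqref{res} holds and that the non-zero vectors $v_i=\eta_i-\eta_i'$
are dependent. Pass to a minimal dependent subfamily. It has at least two members,
and it satisfies a relation $\sum c_iv_i=0$ which is unique up to a factor and has
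no zero coefficient. By Cramer's rule in a basis of $L$, we may take integers
$|c_i|\le Cr^d$ depending only on the $v_i$.

Write $\zeta_i=Hm_i$ with $m_i\in\Z^d$ and $|m_i|\le Cr$. The difference in
\eqref{res} equals $2v_i\cdot(x+Hm_i)+|\eta_i|^2-|\eta_i'|^2$. Multiplying by $c_i$
and summing eliminates $x$:
\begin{equation}\label{linear}
\Big|2\operatorname{tr}(X^\top H)+\sum_ic_i\big(|\eta_i|^2-|\eta_i'|^2\big)\Big|
\le Cr^{d-a},\qquad X=\sum_ic_iv_im_i^\top .
\end{equation}
If the $l$-th column of $X$ vanishes, the uniqueness of the relation forces all
$m_i$ to have the same $l$-th coordinate. The $m_i$ are distinct, so $X\ne0$. The
columns of $X$ belong to $L$, so the norm of $X$ is bounded below by a positive
constant.

It follows that the matrices $H\in\mathcal K$ satisfying \eqref{linear} form a set
of measure at most $Cr^{d-a}$. There are at most $Cr^{3d(d+1)}$ choices of the
vectors $\eta_i,\eta_i',m_i$. With $a=3d^2+4d+2$, the condition of Definition
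\ref{def} therefore fails at a given $r$ only within a set of measure at most
$Cr^{-2}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{remark}\label{rem-explicit}
Let $\alpha=2^{1/(d^2+1)}$ and $H_0=I+(\alpha^{(i-1)d+j})_{1\le i,j\le d}$. This is
the identity plus a matrix of rank one with positive entries, so it is invertible.
For every integer $q\ge1$, the pair $(\Z^d,\,qH_0^{-\top}\Z^d)$ is non-resonant.
Indeed, the expression inside the absolute value in \eqref{linear} is $4\pi^2/q$
times the value at $\alpha$ of a non-zero integer polynomial of degree at most
$d^2$, with coefficients $O(r^{d+2})$. This value is a non-zero algebraic integer.
The product of its $d^2+1$ conjugates has modulus at least one, so its own modulus
is at least $C^{-1}r^{-d^2(d+2)}$. If $a>d+d^2(d+2)$, this excludes \eqref{linear}
for large $r$.
\end{remark}

Fix a non-resonant pair with exponent $a$, and let $k$ be large. Comparing volumes,
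we find $c_1=c_1(d)$ such that, for every coset $S$ of $L$ or $L'$ and every
interval $I\subset[0,64k^2]$,
\begin{equation}\label{count}
\#\{\xi\in S:|\xi|^2\in I\}\le c_1\rho^{-1}k^{d-2}|I|+Ck^{d-1}.
\end{equation}
Put
\begin{equation}\label{param}
n=\lceil65c_1\rho^{-1}k^d\rceil,\qquad \delta=k^{-a-d-1},\qquad
r=\lceil16(d+1)k\rceil,
\end{equation}
and $Z_k=\{\eta+\zeta:\eta\in L,\ \zeta\in L',\ |\eta|,|\zeta|\le r\}$. For large
$k$, each coset has at most $n$ points in the ball $\{|\xi|\le8k\}$, and
\begin{equation}\label{small}
(2d+1)n\delta\le r^{-a},\qquad \#Z_k\le Ck^{2d}.
\end{equation}
Join two points $\xi,\xi'$ of this ball when $\xi-\xi'\in L$ and
$\big||\xi|^2-|\xi'|^2\big|\le\delta$. The resulting connected components are the
\emph{$L$-blocks}. The $L'$-blocks are defined in the same way. On each block,
$|\xi|^2$ varies by at most $n\delta$.

\begin{lemma}\label{lem-tree}
Let $k$ be large and $|\xi|\le k$. There are a finite family $\mathcal F$ of
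$L$-blocks and a finite family $\mathcal F'$ of $L'$-blocks, all contained in
$(\xi+Z_k)\cap\{|\xi'|\le2k\}$, such that
\begin{equation}\label{peel}
\mathbf 1_{\{\xi\}}=\sum_{b\in\mathcal F}\mathbf 1_b-\sum_{b\in\mathcal F'}\mathbf 1_b .
\end{equation}
\end{lemma}

\begin{proof}
Call $\xi_0,\dots,\xi_q$ a \emph{chain} of $q$ steps if consecutive points are
distinct and lie alternately in a common $L$-block and in a common $L'$-block,
starting with either type. We claim that every chain has at most $2d+1$ steps.

Otherwise there is a chain $\xi_0,\dots,\xi_{2d+1}$ whose first step is in an
$L$-block. Summing the steps of each type separately, we write
\[
\xi_{2i}=\xi_0+\zeta_i+\eta_i,\qquad \xi_{2i+1}=\xi_0+\zeta_i+\eta_{i+1},
\qquad 0\le i\le d.
\]
Here $\eta_i\in L$ and $\zeta_i\in L'$ have length at most $r$, and
$\eta_i\ne\eta_{i+1}$, $\zeta_i\ne\zeta_{i+1}$. By \eqref{small}, any two of the
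numbers $|\xi_i|^2$ differ by at most $r^{-a}$. We use Definition \ref{def} with
$x=\xi_0$.

If $\zeta_0,\dots,\zeta_d$ were distinct, the $d+1$ vectors $\eta_{i+1}-\eta_i$
would be independent in $\R^d$. So $\zeta_i=\zeta_j$ for some $i<j$, and we take
$j-i$ minimal. Then $j\ge i+2$, and $\zeta_i,\dots,\zeta_{j-1}$ are distinct. The
vectors $\eta_{l+1}-\eta_l$, $i<l<j$, are therefore independent, and their sum
$\eta_j-\eta_{i+1}$ is not zero. Now consider also the two points
\[
\xi_{2i+1}=\xi_0+\zeta_i+\eta_{i+1},\qquad \xi_{2j}=\xi_0+\zeta_i+\eta_j .
\]
By Definition \ref{def}, the family stays independent when $\eta_j-\eta_{i+1}$ is
added to it. This is absurd, and the claim follows.

Form the bipartite graph whose vertices are the $L$-blocks and the $L'$-blocks, and
in which each point of $\{|\xi'|\le8k\}$ is an edge joining its two blocks. A cycle,
including a double edge, would give arbitrarily long chains. So the component of the
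edge $\xi$ is a tree. All its edges are reached from $\xi$ by chains of at most
$2d+1$ steps. They therefore lie in the finite set $\xi+Z_k$ and satisfy
$|\xi'|^2\le k^2+1\le4k^2$.

Delete the edge $\xi$, and keep the part of the tree which contains the $L$-block of
$\xi$. Let $\mathcal F$ and $\mathcal F'$ be its vertices of the two types. On the
right of \eqref{peel}, each edge of this part is counted once with each sign, while
$\xi$ is counted only with the positive sign.
\end{proof}

The next lemma supplies a polynomial which selects one block and suppresses all
high frequencies. The nodes within a block may be arbitrarily close to one another.

\begin{lemma}\label{lem-poly}
Let $n\ge1$ be an integer, $Y\ge100$ and $0<g<1$. Let $\mathcal N\subset[0,64]$ have
at most $n$ points, and at most $n\big(\ell+1/\ln\frac1g\big)$ points in any interval
of length $\ell$. Let $[\alpha,\beta]\subset[0,4]$ be at distance at least $2g$ from
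$\mathcal N\setminus[\alpha,\beta]$. Then there is a polynomial $P$ of degree at most
$10n\sqrt Y$ such that
\[
P=\mathbf 1_{[\alpha,\beta]}\ \text{ on }\mathcal N,\qquad
|P|\le e^{24n}\ \text{ on }[0,32],\qquad |P|\le e^{-n}\ \text{ on }[32,Y].
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor\sqrt Y/2\rfloor\ge\frac25\sqrt Y$, and consider the Fej\'er polynomial
\[
F(y)=2\prod_{i=1}^{q-1}\Big(1-\frac{y}{Y\sin^2(\pi i/q)}\Big),\qquad
F(Y\sin^2\varphi)=\frac{2\sin^2q\varphi}{q^2\sin^2\varphi}.
\]
Since $\sum_i\sin^{-2}(\pi i/q)=(q^2-1)/3\le Y/12$, we have
$|F(z)|\ge2(1-\frac5{12})\ge1$ for complex $|z|\le5$. On $[0,Y]$ we have
$0\le F(y)\le\min\{2,13/y\}$. In particular, $F(y)\le y^{-1/5}$ on $[32,Y]$.

Let $W(z)=\prod_{y\in\mathcal N}(z-y)$, and let $\Sigma$ be the circle with diameter
$[\alpha-g,\beta+g]$. It lies in $\{|z|\le5\}$, has radius at most $3$, and is at
distance at least $g$ from $\mathcal N$. For $z\in\Sigma$,
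\[
\ln\frac1{|W(z)|}\le\int_g^1\#\{y\in\mathcal N:|z-y|<\ell\}\frac{\dd\ell}\ell
\le n\int_g^1\Big(2\ell+\frac1{\ln(1/g)}\Big)\frac{\dd\ell}\ell\le3n .
\]
Define
\[
P(y)=F(y)^{20n}\,\frac1{2\pi i}\oint_\Sigma\frac{W(z)-W(y)}{z-y}\,
\frac{\dd z}{W(z)F(z)^{20n}} .
\]
Its degree is at most $20n(q-1)+n\le10n\sqrt Y$. Cauchy's formula gives the required
values on $\mathcal N$. For $y\ge0$, the difference quotient has modulus at most
$n(y+69)^n$. Hence, on $[0,Y]$,
\[
|P(y)|\le3ne^{3n}(y+69)^nF(y)^{20n}\le\big(e^5(y+69)F(y)^{20}\big)^n .
\]
The two bounds follow from $101\cdot2^{20}e^5\le e^{24}$ and from $e^6(y+69)\le y^4$
for $y\ge32$.
\end{proof}

\begin{theorem}\label{thm-k}
Let $(\Gamma,\Gamma')$ be non-resonant and $\Lambda=\Gamma\cup\Gamma'$. There is
$k_0=k_0(\Gamma,\Gamma')$ with the following property. Let $k\ge k_0$, let $n$ be
given by \eqref{param}, and let $s$, $h$ and the integer $M$ satisfy
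\begin{equation}\label{cond}
s\ge k^{-2},\qquad 0<h\le\frac1{100k^2},\qquad M\ge\frac{10n}{k\sqrt h}.
\end{equation}
Then every solution of \eqref{heat} satisfies
\[
\|u(s)\|^2\le e^{5M}\sum_{j=0}^M\sum_{\lambda\in\Lambda}|u(s+jh,\lambda)|^2
+2e^{-2k^2s}\|u_0\|^2 .
\]
\end{theorem}

\begin{proof}
Fix a finite-valued Borel representative of $\widehat{u_0}$, and let
$\widehat f(\xi)=e^{-s|\xi|^2}\widehat{u_0}(\xi)$. Put
\[
Y=\frac1{hk^2}\ge100,\qquad y(\xi)=Y\big(1-e^{-h|\xi|^2}\big).
\]
Then $M\ge10n\sqrt Y\ge100n$. For $|\xi|\le8k$, the derivative of $y$ with respect to
$|\xi|^2/k^2$ lies in $[\frac12,1]$. Consequently $y\le4$ for $|\xi|\le2k$, $y\le64$
for $|\xi|\le8k$, and $32\le y\le Y$ for $|\xi|>8k$.

We first estimate the sum of $\widehat f$ over one block. Let
$b\subset\{|\xi|\le2k\}$ be an $L$-block and $S$ its coset. Let
\[
\mathcal N=\{y(\xi):\xi\in S,\ |\xi|\le8k\},\qquad
[\alpha,\beta]=\big[\min_by,\max_by\big],\qquad g=\frac{\delta}{4k^2}.
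\]
By the definition of a block, the nodes coming from $S\setminus b$ are at distance at
least $2g$ from $[\alpha,\beta]$. By \eqref{count}, an interval of length $\ell$
contains at most $n(\ell+C/k)$ nodes. Since $\ln(1/g)=O(\ln k)$, Lemma
\ref{lem-poly} applies for large $k$, uniformly in $b$.

Write $P(Y(1-z))=\sum_{j=0}^Mp_jz^j$. This polynomial is bounded by $e^{24n}$ on
$[0,1]$. The unit circle lies in the ellipse $|z|+|z-1|\le3$, so Bernstein's lemma on
the growth of polynomials bounds it there by $(3+2\sqrt2)^Me^{24n}$. Therefore
$\sum_j|p_j|^2\le36^Me^{48n}\le e^{9M/2}$.

Introduce the $L$-periodic functions
\[
V(\xi)=\sum_{\eta\in L}|\widehat{u_0}(\xi+\eta)|^2,\qquad
G_j(\xi)=\sum_{\eta\in L}e^{-jh|\xi+\eta|^2}\widehat f(\xi+\eta).
\]
The second series converges absolutely wherever $V<\infty$. For $\xi\in b$ with
$V(\xi)<\infty$,
\[
\sum_{\xi'\in b}\widehat f(\xi')=\sum_{j=0}^Mp_jG_j(\xi)
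-\sum_{\xi'\in S,\ |\xi'|>8k}P(y(\xi'))\,e^{-s|\xi'|^2}\widehat{u_0}(\xi').
\]
As $s\ge k^{-2}$,
\[
\sum_{\xi'\in S,\ |\xi'|>8k}e^{-2s|\xi'|^2}
\le e^{-2k^2s}\sum_{\xi'\in S}e^{-|\xi'|^2/k^2}\le Ck^de^{-2k^2s}.
\]
The Cauchy--Schwarz inequality now gives, for every $\xi\in b$,
\begin{equation}\label{block}
\Big|\sum_{\xi'\in b}\widehat f(\xi')\Big|^2\le\Psi(\xi):=
2e^{9M/2}\sum_{j=0}^M|G_j(\xi)|^2+Ck^de^{-2n-2k^2s}V(\xi),
\end{equation}
where $\Psi=\infty$ if $V=\infty$. The function $\Psi$ is $L$-periodic and does not
depend on $b$. The $L'$-blocks satisfy the same estimate with an $L'$-periodic
function $\Psi'$.

Distinct blocks of one type are disjoint. Hence Lemma \ref{lem-tree} and
\eqref{block} imply
\[
|\widehat f(\xi)|\le\sum_{z\in Z_k}\big(\Psi(\xi+z)^{1/2}+\Psi'(\xi+z)^{1/2}\big),
\qquad|\xi|\le k.
\]
We square and integrate. A ball of radius $k$ is covered by $Ck^d$ fundamental cells
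of either dual lattice. By \eqref{small} and \eqref{poisson},
\begin{align*}
\int_{|\xi|\le k}|\widehat f|^2\dd\xi
&\le Ck^{5d}\Big(\int_{\R^d/L}\Psi+\int_{\R^d/L'}\Psi'\Big)\\
&\le Ck^{5d}e^{9M/2}\sum_{j=0}^M\sum_{\lambda\in\Lambda}|u(s+jh,\lambda)|^2
+Ck^{6d}e^{-2n-2k^2s}\|u_0\|^2 .
\end{align*}
For large $k$ we have $Ck^{6d}\le e^{2n}\le e^{M/2}$. It remains to add
$\int_{|\xi|>k}|\widehat f|^2\le e^{-2k^2s}\|u_0\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-up}}]
By Lemma \ref{lem-ae}, we may assume that the pair is non-resonant.

(i) Take $k^2=T^{-1}\ln(2/\eps)$, $s=T/2$ and $h=T/(2M)$. For small $\eps$ we have
$k\ge k_0$, $s\ge k^{-2}$ and $n\le66c_1k^d/\rho$. The other conditions in
\eqref{cond} read
\[
M\ge50k^2T,\qquad M\ge\frac{200n^2}{k^2T},
\]
and both follow from \eqref{M}. Since $\|u(T)\|\le\|u(s)\|$, Theorem \ref{thm-k} gives
\eqref{main}.

(ii) By (i), $\CC_\Lambda(\eps,T)\le(M+1)e^{5M}$ for small $\eps$, and
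$\CC_\Lambda(\eps,T)$ is non-increasing in $\eps$. Taking the least $M$ allowed by
\eqref{M} proves (ii) for $d\ge3$. For $d=2$ it gives finiteness and
\begin{equation}\label{short}
\overline\gamma(\Lambda,T)\le C(2)\big(1+(\rho T)^{-2}\big).
\end{equation}

To obtain the decay in $\rho T$ when $d=2$, we use a finite version of the
telescoping argument of \cite{Mi}. Let $\tau=600\cdot66c_1/\rho$, and let $\mathcal O$
be the supremum in \eqref{cost}. For large $k$, apply Theorem \ref{thm-k} to
$u(t+\cdot)$ with $s=\tau$, $h=1/(100k^2)$ and $M=100n$. Then $Mh\le\tau$ and
$(M+1)e^{5M}\le e^{6M}\le e^{\tau k^2}$, so that
\[
e^{-\tau k^2}\|u(t+\tau)\|^2\le\mathcal O+e^{-2\tau k^2}\|u(t)\|^2,
\qquad 0\le t\le T-2\tau .
\]
Suppose that $T\ge2\tau$, and let $J=\lfloor T/\tau\rfloor-1$. Use this inequality
with $2^ik^2$ in place of $k^2$ and $t=(J-1-i)\tau$, for $0\le i<J$. Summation gives
\[
\|u(T)\|^2\le\|u(J\tau)\|^2\le Je^{\tau k^2}\mathcal O+e^{-(2^J-1)\tau k^2}\|u_0\|^2 .
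\]
Thus $\overline\gamma(\Lambda,T)\le(2^J-1)^{-1}\le2^{3-T/\tau}$. Together with
\eqref{short} for $T<2\tau$, this proves (ii).
\end{proof}

We turn to the lower bounds. From now on $\Lambda$ is as in Theorem \ref{thm-low},
and $C$ may also depend on $T$. For every $R>0$ there is a cube $\Omega=x+[0,R)^d$
with
\begin{equation}\label{cube}
\#(\Lambda\cap\Omega)\le\rho R^d .
\end{equation}
Indeed, otherwise we could pack large cubes with cubes of side $R$ and obtain
$D^-(\Lambda)>\rho$.

\begin{lemma}\label{lem-ghost}
Let $N\ge1$ and $r>0$, and let $\Lambda_0\subset\R^d$ have at most $N$ points. There
is $f\in H^1(\R^d)$, supported in $\{|x|\le r\}$, such that
\[
\|f\|=1,\qquad\|\nabla f\|\le C(d)\,\frac{N^{1/(d-1)}}r,\qquad
(e^{t\Delta}f)(\lambda)=0\quad(t>0,\ \lambda\in\Lambda_0).
\]
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Put $w=(1-|x|^2)_+$ and
$j=\lceil(16\,d!\,N)^{1/(d-1)}\rceil$. We look for $f=w^jq$, where $q$ is a
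polynomial of degree at most $j$. These functions form a space of dimension greater
than $j^d/d!\ge16jN$.

We first show that each point $\lambda$ imposes at most $16j$ linear conditions. By
Fourier inversion in polar coordinates, $(e^{t\Delta}f)(\lambda)$ vanishes for all
$t>0$ provided that
\[
S_\lambda f(k):=\int_{\mathbb S^{d-1}}\widehat f(k\omega)e^{ik\lambda\cdot\omega}\dd\omega=0
\quad\text{for all }k>0 .
\]
Let $\phi_\nu(z)=z^{-\nu}J_\nu(z)$, where $J_\nu$ is the Bessel function. We use the
standard identities
\begin{equation}\label{bessel}
\nabla\big(\phi_\nu(|\xi|)\big)=-\xi\,\phi_{\nu+1}(|\xi|),\qquad
\phi_{\nu-1}(z)=2\nu\phi_\nu(z)-z^2\phi_{\nu+1}(z).
\end{equation}
Set $\nu=j+\frac d2$ and $\kappa=\frac d2-1$. Up to constant factors, the Fourier
transforms of $w^j$ and of the surface measure on $\mathbb S^{d-1}$ are
$\phi_\nu(|\xi|)$ and $\phi_\kappa(|\xi|)$.

By the first identity in \eqref{bessel}, $\widehat f$ is a linear combination of the
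functions $\xi^\alpha\phi_{\nu+l}(|\xi|)$ with $|\alpha|\le j$ and $0\le l\le j$. The
integral $\int(k\omega)^\alpha e^{ik\lambda\cdot\omega}\dd\omega$ is a constant
multiple of $\partial_\lambda^\alpha\big(\phi_\kappa(k|\lambda|)\big)$. It is thus a
combination of the functions $k^{2m}\phi_{\kappa+m}(k|\lambda|)$, $0\le m\le j$, with
coefficients independent of $k$.

By the second identity, each $\phi_{\nu+l}(z)$ is a combination of $\phi_{\nu+j}(z)$
and $\phi_{\nu+j+1}(z)$ whose coefficients are polynomials in $z^2$ of degree at most
$j$. The same holds with $\kappa$ in place of $\nu$. Hence $S_\lambda f$ lies in the
span of
\[
k^{2m}\,\phi_{\nu+j+e}(k)\,\phi_{\kappa+j+e'}(k|\lambda|),\qquad
0\le m\le3j,\quad e,e'\in\{0,1\}.
\]
So $S_\lambda$ has rank at most $4(3j+1)\le16j$, and some $f\ne0$ is annihilated by
all $S_\lambda$, $\lambda\in\Lambda_0$. The heat flow preserves real functions.
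Taking a real or imaginary part, we may assume that $q$ is real and $\|f\|=1$.

It remains to bound the gradient. All integrals below are over the unit ball. Let
$I_m=\int w^mq^2$. The operator
\[
q\mapsto-w^{-m}\operatorname{div}\big(w^m(\nabla q-x(x\cdot\nabla q))\big)
=-\Delta q+(x\cdot\nabla)^2q+(d+2m)\,x\cdot\nabla q
\]
is symmetric for the weight $w^m$ on polynomials of degree at most $j$. It is
triangular with respect to the degree, with eigenvalues $l(l+d+2m)$, $0\le l\le j$.
Since $|\nabla q|^2-(x\cdot\nabla q)^2\ge w|\nabla q|^2$, we obtain
\begin{equation}\label{jacobi}
\int w^{m+1}|\nabla q|^2\le j(j+d+2m)I_m .
\end{equation}
The identity $\int\operatorname{div}(xw^{m+1}q^2)=0$ and \eqref{jacobi} give
\[
2(m+1)(I_m-I_{m+1})=dI_{m+1}+2\int w^{m+1}q\,x\cdot\nabla q
\le dI_{m+1}+2\sqrt{j(j+d+2m)I_mI_{m+1}} .
\]
For $m=2j-2$ and $m=2j-1$, this implies $I_m\le C(d)I_{m+1}$. As $I_{2j}=1$, one more
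use of \eqref{jacobi} yields
\[
\|\nabla f\|^2\le2\int w^{2j}|\nabla q|^2+8j^2I_{2j-2}\le C(d)j^2 .\qedhere
\]
\end{proof}

Lemma \ref{lem-ghost} will suffice when $d\ge3$, and when $d=2$ and $\rho T$ is small.
The next lemma covers the remaining case.

\begin{lemma}\label{lem-plane}
If $d=2$, then $\displaystyle\underline\gamma(\Lambda,T)\ge
\frac{e^{-2\pi\rho T}}{4\pi e\rho T}$ for every $T>0$.
\end{lemma}

\begin{proof}
For small $\eps$, define large numbers $\mu$ and $s$ by
\[
\eps=\tfrac1{16}e^{-2\mu T},\qquad s=\tfrac12\mu e^{-1-2\pi\rho T}.
\]
Let $\CC=\max\{1,\CC_\Lambda(\eps,T)\}$. It suffices to prove that
\begin{equation}\label{goal}
\ln(C\mu^6\CC)\ge\frac s{\pi\rho},
\end{equation}
with $C$ independent of $\mu$. We may assume that $\CC\le e^{\mu^2}$, since otherwise
\eqref{goal} is clear. Fix $0<\sigma\le\eps/(6\CC)$. Let $R$ be a large integer, and
let $\Omega$ satisfy \eqref{cube}. The constants $C$ below do not depend on $\mu$,
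$\sigma$ or $R$.

Let $E\subset L^2(\R^2)$ be spanned by the orthonormal functions
\[
e_\xi=R^{-1}\mathbf 1_\Omega e^{i\xi\cdot x},\qquad
\xi\in\tfrac{2\pi}R\Z^2,\quad 2s\le|\xi|^2\le\mu .
\]
Then $\dim E\le C\mu R^2$. Define operators on $E$ by $Ae_\xi=|\xi|^2e_\xi$ and
$Of=(f(\lambda))_{\lambda\in\Lambda\cap\Omega}$. The rank of $O$ is at most $\rho R^2$.
Sobolev's inequality on unit squares gives $\|O\|^2\le C\mu^2$. Put
\[
\mathcal G(f)=\int_0^\infty\|Oe^{-tA}f\|_{\ell^2}^2\dd t .
\]

\emph{Step 1: observability on most of $E$.} Let $\tilde f$ be the periodic extension
of $f\in E$, and let $K_t$ be the heat kernel. Put $D_tf=e^{t\Delta}f-e^{-tA}f$ and
$\varrho(x)=\operatorname{dist}(x,\partial\Omega)$. Since
$e^{-tA}f=\mathbf 1_\Omega\,(K_t*\tilde f)$,
\[
|D_tf(x)|\le\int_{|y|\ge\varrho(x)}K_t(y)|\tilde f(x+y)|\dd y .
\]
The mass of $K_t$ on this region is $e^{-\varrho(x)^2/4t}$. By the Cauchy--Schwarz and
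Sobolev inequalities, for $0<t\le T$,
\[
|D_tf(x)|^2\le\beta_x(f):=Ce^{-\varrho(x)^2/4T}\sum_{z\in\Z^2}e^{-|z|}
\|\tilde f\|_{H^2(x+z+(0,1)^2)}^2 .
\]
The non-negative Hermitian form
$\beta=\int_{\R^2}\beta_x\dd x+\sum_{\lambda\in\Lambda}\beta_\lambda$ satisfies
$\beta(e_\xi)\le C\mu^2/R$. Its trace is at most $C\mu^3R$. Hence
$\beta(f)\le\sigma\|f\|^2$ on a subspace $E_0\subset E$ of codimension at most
$C\mu^3R/\sigma$. For $f\in E_0$, \eqref{cost} now gives
\begin{equation}\label{E0}
\|e^{-TA}f\|^2\le4\CC\sup_{0\le t\le T}\|Oe^{-tA}f\|_{\ell^2}^2+3\eps\|f\|^2 .
\end{equation}

A vector polynomial $p$ of degree less than $m$ satisfies
$\sup_{[0,T]}\|p\|^2\le m^2T^{-1}\int_0^T\|p\|^2$, as is seen from its Legendre
expansion. Apply this to the Taylor polynomial of $Oe^{-tA}f$ with
$m=\lceil\mu^2\rceil$. The remainder is at most $\|O\|\,\|f\|(\mu T)^m/m!$, so for
large $\mu$,
\[
\sup_{0\le t\le T}\|Oe^{-tA}f\|_{\ell^2}^2\le C\mu^4\mathcal G(f)+e^{-2\mu^2}\|f\|^2 .
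\]
We have $4\CC e^{-2\mu^2}\le\eps$ and $4\eps\|f\|^2\le\frac14\|e^{-TA}f\|^2$. Thus
\eqref{E0} implies
\begin{equation}\label{obsE}
e^{-2\mu T}\|f\|^2\le\|e^{-TA}f\|^2\le C\mu^4\CC\,\mathcal G(f),\qquad f\in E_0 .
\end{equation}

\emph{Step 2: the Cayley transform.} Let $U=(A+s)(A-s)^{-1}$, so that $\|U\|\le3$. The
sesquilinear form of $\mathcal G$ satisfies
$2\operatorname{Re}\mathcal G(Av,v)=\|Ov\|_{\ell^2}^2$. Taking $v=(A-s)^{-1}f$, we find
\begin{equation}\label{cayley}
\mathcal G(Uf)=\mathcal G(f)+2s\|O(A-s)^{-1}f\|_{\ell^2}^2 .
\end{equation}
Moreover,
\[
O(A-s)^{-1}f=\int_0^Te^{st}Oe^{-tA}f\dd t+e^{sT}O(A-s)^{-1}e^{-TA}f .
\]
Since $\|(A-s)^{-1}\|\le1/s\le1$, it follows from \eqref{obsE} and \eqref{cayley} that
\begin{equation}\label{Theta}
\mathcal G(Uf)\le\Theta\,\mathcal G(f)\quad\text{on }E_0,\qquad
\Theta:=C\mu^6\CC e^{2sT}\ge1.
\end{equation}

\emph{Step 3: the determinant.} Give $E$ the Hilbert norm whose square is
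$\mathcal G_\sigma(f)=\mathcal G(f)+\sigma\|f\|^2$. By \eqref{obsE},
$\sigma\|Uf\|^2\le\sigma'\mathcal G(f)$ on $E_0$, where
$\sigma'=C\mu^4\CC e^{2\mu T}\sigma$. The ratio
$\mathcal G_\sigma(Uf)/\mathcal G_\sigma(f)$ is therefore bounded
\begin{itemize}
\item on $E$, by a constant depending on $\mu$ and $\sigma$ but not on $R$;
\item on $E_0$, by $\Theta+\sigma'$, in view of \eqref{Theta};
\item on $E_0\cap\ker\big(O(A-s)^{-1}\big)$, by $1+\sigma'$, in view of \eqref{cayley}.
\end{itemize}
The last subspace has codimension at most $\rho R^2$ in $E_0$. The number $|\det U|$ is
the product of the singular values of $U$ in any Hilbert norm. The min--max principle
thus gives
\[
2\ln\det U\le C_{\mu,\sigma}R+\rho R^2\ln(\Theta+\sigma')+C\mu R^2\sigma' .
\]
On the other hand, as $R\to\infty$,
\[
2\ln\det U=2\sum_\xi\ln\frac{|\xi|^2+s}{|\xi|^2-s}\ge4s\sum_\xi\frac1{|\xi|^2}
=R^2\Big(\frac s\pi\ln\frac\mu{2s}+o(1)\Big).
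\]
Divide by $R^2$, let $R\to\infty$, and then let $\sigma\to0$. We obtain
$\rho\ln\Theta\ge\frac s\pi(1+2\pi\rho T)$, which is \eqref{goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-low}}]
Let $R$ be large and let $\Omega$ satisfy \eqref{cube}. Translating $\Lambda$ does not
affect the constants, so we assume that $\Omega$ is centered at the origin. Let $u_0$
be given by Lemma \ref{lem-ghost} with $\Lambda_0=\Lambda\cap\Omega$, $N=\rho R^d$ and
$r=R/4$. By Jensen's inequality,
\[
\|u(T)\|^2\ge e^{-2T\|\nabla u_0\|^2}\ge\exp\big(-C(d)T(\rho R)^{2/(d-1)}\big).
\]
For small $\eps$, choose $R$ so that the right side equals $2\eps$. Then
\[
R^2=c(d)\rho^{-2}T^{1-d}\Big(\ln\frac1{2\eps}\Big)^{d-1}.
\]

The solution vanishes on $\Lambda\cap\Omega$. Every other $\lambda\in\Lambda$ has
$|\lambda|\ge R/2$, so it is at distance at least $|\lambda|/2$ from the support of
$u_0$. For such $\lambda$,
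\[
|u(t,\lambda)|^2\le\int_{|y|\ge|\lambda|/2}(4\pi t)^{-d}e^{-|y|^2/2t}\dd y
\le(4\pi t)^{-d/2}e^{-|\lambda|^2/16t}.
\]
Since $\Lambda$ is relatively separated, the supremum in \eqref{cost} is at most
$Ce^{-R^2/(128T)}$. Hence $\CC_\Lambda(\eps,T)\ge C^{-1}\eps\,e^{R^2/(128T)}$, that is,
\[
\ln\CC_\Lambda(\eps,T)\ge\frac{c(d)}{\rho^2T^d}\Big(\ln\frac1{2\eps}\Big)^{d-1}
-\ln\frac C\eps .
\]
This proves the theorem for $d\ge3$. For $d=2$ it gives
$\underline\gamma(\Lambda,T)\ge c(2)(\rho T)^{-2}-1$, which is enough when $\rho T$ is
below a small absolute constant. For larger $\rho T$, use Lemma \ref{lem-plane}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Let $\Lambda$ be as in Theorem \ref{thm-up}. Apply \eqref{main}, with $T/2$ in place of
$T$, to $u(\tau+\cdot)$, and average over $\tau\in(0,T/2)$. This gives
\[
\|u(T)\|^2\le\frac{2(M+1)}Te^{5M}\int_{T/4}^T\sum_{\lambda\in\Lambda}|u(t,\lambda)|^2\dd t
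+\eps\|u_0\|^2 .
\]
If $d=2$ and $M$ is minimal, the constant is at most $C\eps^{-\gamma}$ for some
$\gamma>0$. After enlarging $C$, the inequality with the constant $C\eps^{-\gamma}$
holds for all $\eps>0$, since it is trivial for $\eps\ge1$. Minimizing over $\eps$ gives
\eqref{holder} with $\theta=1/(1+\gamma)$.

Conversely, \eqref{holder} and Young's inequality give
$\CC_\Lambda(\eps,T)\le C\eps^{-(1-\theta)/\theta}$. This contradicts Theorem
\ref{thm-low} if $d\ge3$, and also if $d=2$ and $\theta=1$.
\end{proof}

\section{Applications to controllability}

In \cite{WZZ}, one impulse on $\Z^d$ is used to give the final state a sign. We show
that finitely many impulses on two fixed lattices make the final state arbitrarily
small relative to the initial one.

Let $\Lambda$ be relatively separated, and put
$Bv=\sum_{\lambda\in\Lambda}v_\lambda\delta_\lambda$. By Sobolev's inequality, $B$ is
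bounded from $\ell^2(\Lambda)$ to $H^{-d}(\R^d)$, and its adjoint is the restriction to
$\Lambda$. For times $0\le\tau_0<\dots<\tau_M<T$, consider
\begin{equation}\label{control}
\begin{cases}
\partial_ty=\Delta y,& t\in(0,T)\setminus\{\tau_0,\dots,\tau_M\},\\
y(\tau_j)=y(\tau_j^-)+Bv_j,& 0\le j\le M,\\
y(0^-)=y_0\in L^2(\R^d).
\end{cases}
\end{equation}
Solutions are understood in the mild sense, so that
\begin{equation}\label{mild}
y(T)=e^{T\Delta}y_0+\sum_{j=0}^Me^{(T-\tau_j)\Delta}Bv_j\in L^2(\R^d).
\end{equation}
Let $\mathcal K_\Lambda(\eps,T)$ be the infimum of the numbers $K$ with the following
property: for every $y_0$, there are finitely many times and impulses such that
\[
\|y(T)\|^2\le\eps\|y_0\|^2,\qquad\sum_j\|v_j\|_{\ell^2}\le K\|y_0\| .
\]

\begin{theorem}\label{thm-control}
Let $d\ge2$ and $T>0$.
\begin{description}
\item[(i)] Let $\Lambda$, $\eps$ and $M$ be as in Theorem \ref{thm-up}(i), and let
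$\tau_j=jT/(2M)$. There are impulses $v_j$, depending linearly on $y_0$, for which the
solution of \eqref{control} satisfies
\[
\|y(T)\|^2\le\eps\|y_0\|^2,\qquad\sum_{j=0}^M\|v_j\|_{\ell^2}\le e^{3M}\|y_0\| .
\]
\item[(ii)] For every relatively separated set $\Lambda$ there is $c=c(\Lambda,T)>0$
such that $\ln\mathcal K_\Lambda(\eps,T)\ge c\,(\ln\frac1\eps)^{d-1}$ for all small
$\eps$.
\end{description}
In particular, for the sets of Theorem \ref{thm-up}, $\ln\mathcal K_\Lambda(\eps,T)$ has
the exact order $(\ln\frac1\eps)^{d-1}$ as $\eps\to0$.
\end{theorem}

The proof uses the standard duality between inequalities with an $\eps$-term and
approximate null controllability; see, for instance, \cite{TWX}.

\begin{proof}
(i) Define $O:L^2(\R^d)\to\ell^2(\Lambda)^{M+1}$ by
$O\varphi=(B^*e^{(T-\tau_j)\Delta}\varphi)_{j=0}^M$. By \eqref{main}, the map
\[
\big(e^{5M/2}O\varphi,\ \sqrt\eps\,\varphi\big)\longmapsto e^{T\Delta}\varphi
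\]
is a linear contraction on a subspace of $\ell^2(\Lambda)^{M+1}\times L^2(\R^d)$. Extend
it to a contraction on the whole space. This gives operators $X_1,X_2$ of norm at most
one with $e^{T\Delta}=e^{5M/2}X_1O+\sqrt\eps X_2$. Taking adjoints,
\[
e^{T\Delta}y_0-O^*\big(e^{5M/2}X_1^*y_0\big)=\sqrt\eps\,X_2^*y_0 .
\]
Choose $(v_j)_j=-e^{5M/2}X_1^*y_0$. By \eqref{mild}, $y(T)=\sqrt\eps X_2^*y_0$. Moreover,
$\sum_j\|v_j\|_{\ell^2}\le\sqrt{M+1}\,e^{5M/2}\|y_0\|\le e^{3M}\|y_0\|$.

(ii) Let $K$ have the property in the definition of $\mathcal K_\Lambda(\eps,T)$, and let
$u$ solve \eqref{heat}. Use this property for $y_0=u(T)$. Pairing \eqref{mild} with $u_0$
gives
\[
\|u(T)\|^2=\langle y(T),u_0\rangle-\sum_j\langle v_j,B^*u(T-\tau_j)\rangle_{\ell^2}.
\]
Hence $\|u(T)\|\le\sqrt\eps\|u_0\|+K\sup_{0<t\le T}\|B^*u(t)\|_{\ell^2}$. It follows that
$2K^2\ge\CC_\Lambda(2\eps,T)$, and Theorem \ref{thm-low} applies.
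\end{proof}

\begin{remark}
The sets of Theorem \ref{thm-up} also stabilize $\partial_ty=\Delta y+by$, for any
constant $b\in\R$, at any rate $\omega>0$. Take $\eps<\min\{\eps_0,e^{-2(b+\omega)T}\}$.
On each interval $[iT,(i+1)T)$, compute the impulses $v_j$ of Theorem
\ref{thm-control}(i) from $y(iT^-)$, and apply $e^{b\tau_j}v_j$ at the time $iT+\tau_j$.
This periodic linear feedback gives $\|y(iT^-)\|\le e^{-\omega iT}\|y_0\|$ for all
integers $i\ge0$. The positions of the actuators depend on neither $b$ nor $\omega$.
\end{remark}

\end{document}
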